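# Provable benefits of noise features in adversarially robust classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature that is independent of the label and of all other features cannot lower the Bayes risk or the optimal robust risk. We show that it can nevertheless improve the tradeoff between the two, and the robust accuracy on the worst class. We also determine how many such features a classifier can use. For $k$ spherical Gaussian classes whose means span an affine space of dimension $r$, and an $\ell_2$ adversary, the answer for per-class accuracies is $k-1-r$. No further feature helps at any radius, and for every configuration of means there are radii at which each of these features helps. For arbitrary data judged by $K$ accuracy criteria, the sharp bound is $K-1$. In the three-class model of Dobriban, Hassani, Hong and Robey, exactly one noise feature is useful at every positive radius. Near their phase transition, it turns the frontier between standard and robust risk from a step into a line segment.

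## 1 Introduction

Small, adversarially chosen changes to an input can change the prediction of an accurate classifier. This has led to the study of the *robust risk*
$$R_{\rm rob}(\hat y,\varepsilon)=\Pr\{\exists\,\delta,\ \|\delta\|_2\le\varepsilon:\ \hat y(x+\delta)\ne y\},$$
which equals the standard risk $R_{\rm std}(\hat y)$ when $\varepsilon=0$. It is rarely the only quantity of interest. One also cares about the standard risk, and about how the robust errors are divided among the classes.

Dobriban, Hassani, Hong and Robey [5] studied these tradeoffs for spherical Gaussian classes with means on a line in $\mathbb R^p$. With two classes, they showed that a threshold on the coordinate along the line does at least as well as any given classifier. With three classes, they found that the optimal thresholds jump as the class proportions vary. They also gave a classifier that no linear interval rule matches on all three classes at once [5, Example 5.6].

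That example still uses only the coordinate along the line. The other $p-1$ coordinates are pure noise, and sufficiency suggests discarding them. This raises two questions. *Does a robust classifier lose anything by ignoring features that are pure noise? If so, how many of them does it need?*

To see why noise might matter, suppose that two very different classifiers are optimal at a jump. The sign of a noise feature can choose between them, giving a compromise that may be unavailable on the line. This is not ordinary randomization, because the adversary sees the noise feature and can perturb it. More noise features give more room to hold the alternatives apart, so it is not clear that the benefit ever stops.

**Contributions.**

1. We find the *exact number of useful noise features* for $k$ spherical Gaussian classes. It is $k-1-r$, the dimension of the space of affine dependencies among the means (Theorem 4.1). The upper bound holds at every radius, and it is attained for every configuration of means at all large radii.
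2. For *arbitrary data* judged by $K$ standard or robust accuracies, we show that $K-1$ Gaussian noise features suffice (Theorem 4.3). In particular, the frontier between standard and robust risk stops changing after one.
3. For three collinear classes, we show that one noise feature helps at *every positive radius*. It can also be needed to maximize the worst-class accuracy (Theorem 5.1).
4. We compute the *limiting frontier* between standard and robust risk near the three-class phase transition, in every dimension (Theorem 5.2).
5. We bound the *size of the gain*. Noise at most halves the robust error of each class, but it can raise the worst-class accuracy from $e^{-\Omega(k^2)}$ to a constant (Section 6).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats $k$ classes, Section 5 treats three classes, and Section 6 quantifies the gain.

## 2 Related work

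**Optimal robust classifiers.** For two Gaussian classes with a common covariance, linear classifiers are optimal [2, 4, 5]. For several classes, the optimal robust risk has been studied through multimarginal transport and conflict hypergraphs [3, 8]. These multiclass results concern a single risk, which noise features cannot improve (Section 3).

**Tradeoffs and class disparity.** Robustness can conflict with standard accuracy [5, 17], and it can widen the accuracy gap between classes [12, 19]. We are not aware of earlier work on how the best achievable tradeoffs depend on the number of noise features.

**Irrelevant features and randomization.** Unnecessary features are usually regarded as a source of vulnerability [18]. Randomized defenses can help when the adversary does not see the random draw [9, 16]. Our classifiers are deterministic, and their whole input is exposed. Without an adversary, independent randomness does not improve the per-class accuracies of atomless distributions, by the theorem of Dvoretzky, Wald and Wolfowitz [6].

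**Dimension reduction in Gaussian space.** Our main tool, Lemma 4.2, has two antecedents. When all means coincide, it is a form of localization, in which a few integral constraints are preserved on a low-dimensional piece of a measure. See Gromov [10], Fradelizi and Guédon [7], and Klartag's use of Eldan's stochastic localization [13]. We claim no novelty for that principle. The use of translations in a second variation comes from Gaussian isoperimetry [1, 11, 14, 15]. Our new ingredient handles distinct means. Rotations mixing signal with noise show that each dimension spanned by the means removes one dimension of noise.

## 3 Notations and preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The standard Gaussian measure is $\gamma$, and $Z_p\sim\mathcal N(0,I_p)$. Inequalities between vectors are coordinatewise.

Let $\mu_1,\dots,\mu_k$ affinely span $\mathbb R^r$, so that $r\le k-1$. For $p\ge r$, identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^p$, and consider
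$$x\mid y=j\ \sim\ \mathcal N(\mu_j,I_p).\tag{1}$$
The last $p-r$ coordinates are the *noise features*.

Classifiers are Borel maps. The *robust region* and *robust accuracy* of class $j$ are
$$A_j=\{x:\hat y(x+\delta)=j\text{ whenever }\|\delta\|_2\le\varepsilon\},\qquad a_j(\hat y)=\Pr\{x\in A_j\mid y=j\}.$$
Robust regions, and the probabilities of their sections, are universally measurable. Points in different robust regions are more than $2\varepsilon$ apart.

The *achievable region* $\mathcal A_p(\varepsilon)$ is the closure of the set of $b\in[0,1]^k$ such that $b\le a(\hat y)$ for some classifier on $\mathbb R^p$. The optimal *worst-class accuracy* is
$$W_p(\varepsilon)=\sup_{\hat y}\min_j a_j(\hat y).$$
A classifier may ignore a coordinate, so $\mathcal A_p\subseteq\mathcal A_{p+1}$.

Write $x=(s,z)$, where $z$ collects the noise features, and let $\hat y_z(s)=\hat y(s,z)$. An adversary may leave $z$ unchanged. Therefore
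$$a_j(\hat y)\le\mathbb E_z\,a_j(\hat y_z),\tag{2}$$
with equality when $\varepsilon=0$. Thus $\mathcal A_p$ lies in the convex hull of $\mathcal A_r$, and noise never lowers the optimal robust risk for fixed class proportions.

## 4 Useful noise features for $k$ classes

### 4.1 The exact count

**Theorem 4.1 (Exactly $k-1-r$ noise features are useful).** *Consider the model (1), with any means.*

*(i) For every $\varepsilon\ge0$ and every $p\ge k-1$, we have $\mathcal A_p(\varepsilon)=\mathcal A_{k-1}(\varepsilon)$.*

*(ii) For all sufficiently large $\varepsilon$,*
$$\mathcal A_r(\varepsilon)\subsetneq\mathcal A_{r+1}(\varepsilon)\subsetneq\dots\subsetneq\mathcal A_{k-1}(\varepsilon).\tag{3}$$

*(iii) There is $\varepsilon_k>0$ such that (3) also holds for each $\varepsilon\in(0,\varepsilon_k)$, provided $\max_j\|\mu_j\|_2$ is small enough in terms of $k$ and $\varepsilon$.*

**The sufficient dimension.** Standard classification needs the $r$ dimensions spanned by the means. Robust classification, considered over all radii, needs exactly $k-1$ dimensions wherever the means lie. For instance, $k$ classes on a line can use $k-2$ noise features.

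**Affinely independent means.** When $r=k-1$, noise never helps. This extends the reduction to one dimension for two classes in [5, Lemma 4.2]. It does not require knowing the optimal classifiers.

### 4.2 Proof of Theorem 4.1(i)

We keep the given classifier and compress its input. Call $F(x)=t+Mx$ an *affine contraction* if $\|M\|_{\rm op}\le1$.

**Lemma 4.2 (Affine compression).** *Let $K-1\le n\le p$ and $\mu_1,\dots,\mu_K\in\mathbb R^n\subseteq\mathbb R^p$. Let $f_1,\dots,f_K:\mathbb R^p\to[0,1]$ be universally measurable, and let $\eta>0$. There is an affine contraction $F:\mathbb R^n\to\mathbb R^p$ such that*
$$\mathbb E f_j\big(F(\mu_j+Z_n)\big)\ \ge\ \mathbb E f_j(\mu_j+Z_p)-\eta\qquad(j=1,\dots,K).$$

Given $\hat y$ on $\mathbb R^p$, apply the lemma with $K=k$, $n=k-1$ and $f_j=1_{A_j}$. The map $F$ sends the $\varepsilon$-ball around $x$ into the $\varepsilon$-ball around $F(x)$. So the $j$th robust region of $\hat y\circ F$ contains $F^{-1}(A_j)$, and $a_j(\hat y\circ F)\ge a_j(\hat y)-\eta$. Letting $\eta\to0$ gives part (i). It remains to prove the lemma.

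#### 4.2.1 Smooth functions

Suppose first that the $f_j$ are smooth and compactly supported. Fix numbers $c_j$ with $0<c_j<\mathbb Ef_j(\mu_j+Z_p)$. We construct $F$ with $\mathbb Ef_j(F(\mu_j+Z_n))>c_j$ for all $j$.

After a translation within $\mathbb R^n$, assume $\mu_1=0$. Let $V$ be the span of the means, and let $r=\dim V$. For $M\in\mathbb R^{p\times p}$ and $t\in\mathbb R^p$, set
$$b_j(M,t)=\mathbb Ef_j(t+M\mu_j+MZ_p),\qquad J(M,t)=\sum_{j=1}^K\ln\big(b_j(M,t)-c_j\big)-\|M\|_F^2 .$$
We maximize $J$ subject to $\|M\|_{\rm op}\le1$ and $b_j>c_j$ for all $j$.

The pair $(I_p,0)$ is feasible. The feasible set is bounded, since $b_j\to0$ uniformly in $M$ as $\|t\|_2\to\infty$. Also, $J\to-\infty$ when some $b_j$ decreases to $c_j$. Hence a maximizer $(M,t)$ exists. At this maximizer, define
$$w_j=\frac1{b_j-c_j}>0,\qquad g_j=\mathbb E\nabla f_j(t+M\mu_j+MZ_p),\qquad H_j=\mathbb E\nabla^2f_j(t+M\mu_j+MZ_p).$$

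*Step 1: noise directions give affine dependencies.* Stationarity in $t$ gives
$$\sum_jw_jg_j=0.\tag{4}$$
Take $v\in V$ and $e\in V^\perp$, and put $\Omega=ev^\top-ve^\top$. Replace $M$ by $M\exp(\tau\Omega)$. Since $\exp(\tau\Omega)$ is orthogonal, this changes neither norm of $M$, nor the law of $MZ_p$. We have $\Omega\mu_j=\langle v,\mu_j\rangle e$, so stationarity at $\tau=0$ gives
$$\sum_jw_j\langle g_j,Me\rangle\langle v,\mu_j\rangle=0.\tag{5}$$
By (4) and (5), the linear map
$$\Gamma:V^\perp\to\mathbb R^K,\qquad\Gamma e=\big(w_j\langle g_j,Me\rangle\big)_{j=1}^K,$$
takes values in $\{\alpha:\sum_j\alpha_j=0,\ \sum_j\alpha_j\mu_j=0\}$. This space has dimension $K-1-r$. Therefore
$$\dim\ker\Gamma\ge(p-r)-(K-1-r)\ge p-n.\tag{6}$$

*Step 2: the matrix $M$ vanishes on $\ker\Gamma$.* Let $e\in\ker\Gamma$ be a unit vector, and let $u=Me$. All $w_j$ are positive, so $\langle g_j,u\rangle=0$ for every $j$. The second derivative of $\tau\mapsto J(M,t+\tau u)$ at zero is therefore
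$$\sum_jw_j\,u^\top H_ju\le0.\tag{7}$$
Now let $M_\tau=M(I_p-\tau ee^\top)$, which is feasible for small $\tau\ge0$. Since $e\perp V$, we have $M_\tau\mu_j=M\mu_j$. Gaussian integration by parts gives
$$\frac{d}{d\tau}b_j(M_\tau,t)\Big|_{\tau=0}=-\mathbb E\big[\langle e,Z_p\rangle\,\langle\nabla f_j(t+M\mu_j+MZ_p),u\rangle\big]=-u^\top H_ju .$$
Moreover, $\|M_\tau\|_F^2=\|M\|_F^2-(2\tau-\tau^2)\|u\|_2^2$. Maximality and (7) imply
$$0\ \ge\ \frac d{d\tau}J(M_\tau,t)\Big|_{\tau=0}=-\sum_jw_j\,u^\top H_ju+2\|u\|_2^2\ \ge\ 2\|u\|_2^2 .$$
Thus $Me=0$.

*Step 3: removing the unused coordinates.* By (6), there is an orthogonal matrix $Q$ that fixes $V$ pointwise and maps $(\mathbb R^n)^\perp$ into $\ker\Gamma$. Then $b_j(MQ,t)=b_j(M,t)>c_j$, and $MQ$ vanishes on $(\mathbb R^n)^\perp$. The restriction of $x\mapsto t+MQx$ to $\mathbb R^n$ is the required map.

#### 4.2.2 Measurable functions

Put $c_j=\mathbb Ef_j(\mu_j+Z_p)-\eta$. Indices with $c_j\le0$ impose no condition, so we discard them. If none remain, any $F$ will do.

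By Lusin's theorem, there is a compact set $C$ on which every $f_j$ is continuous, with $\Pr\{\mu_j+Z_p\notin C\}<\eta$ for all $j$. The function $h_j=f_j1_C$ is upper semicontinuous, and $\mathbb Eh_j(\mu_j+Z_p)>c_j$.

Define $h_{j,l}$ by taking the supremum of $h_j$ over balls of radius $2/l$, then convolving with a smooth probability density supported in the ball of radius $1/l$. These smooth functions are supported in a common compact set. They satisfy $h_j\le h_{j,l}\le1$, and
$$\limsup_l h_{j,l}(x_l)\le h_j(x)\quad\text{whenever }x_l\to x.$$
Section 4.2.1 gives affine contractions $F_l$ with $\mathbb Eh_{j,l}(F_l(\mu_j+Z_n))>c_j$. Because $c_j>0$ and the supports are bounded, the points $F_l(0)$ are bounded. Along a subsequence, $F_l$ converges to an affine contraction $F$. The reverse Fatou lemma gives $\mathbb Eh_j(F(\mu_j+Z_n))\ge c_j$. Since $f_j\ge h_j$ everywhere, Lemma 4.2 follows. ∎

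### 4.3 Proof of Theorem 4.1(ii) and (iii)

Fix $p$ with $r\le p\le k-2$, and let $q=p+2$. Let $W'_n(\varepsilon)$ be the supremum of $\min_{j\le q}a_j$ in dimension $n$. It suffices to prove $W'_p<W'_{p+1}$. If $p=0$, classifiers are constant and $W'_0=0<W'_1$. So assume $p\ge1$.

#### 4.3.1 Large radii

Let $R_n$ be the least radius of a closed ball in $\mathbb R^n$ containing $q$ points at mutual distances at least one. We claim that
$$\ln W'_n(\varepsilon)=-2R_n^2\varepsilon^2+O(\varepsilon)\qquad(\varepsilon\to\infty).\tag{8}$$
By separation, one of $A_1,\dots,A_q$ misses the open ball of radius $2\varepsilon R_n$ around the origin. A Gaussian tail bound gives the upper estimate. For the lower estimate, center an optimal configuration at the origin, scale it by $2\varepsilon+3$, and classify by the nearest point. Each of the $q$ robust regions then contains a unit ball whose center has norm at most $(2\varepsilon+3)R_n$.

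Next we use the classical simplex bound. If $x_1,\dots,x_q$ have norms at most $R$ and mutual distances at least one, then
$$\binom q2\le\sum_{i<j}\|x_i-x_j\|_2^2=q\sum_i\|x_i\|_2^2-\Big\|\sum_ix_i\Big\|_2^2\le q^2R^2 .$$
Equality throughout is attained by a centered regular simplex, and only by one. Such a simplex spans $q-1=p+1$ dimensions. The minimum defining $R_p$ is attained, so $R_p>R_{p+1}$. Now (8) proves (ii).

#### 4.3.2 Small radii

The Gaussian perimeter of a partition is half the sum of the Gaussian perimeters of its cells. We use the following theorem of Milman and Neeman [15, Theorems 1.1 and 1.2]. *Among partitions of $\mathbb R^{q-1}$ into $q$ cells with prescribed positive Gaussian measures, the perimeter minimizers are exactly the Voronoi partitions of $q$ equidistant points having those measures, up to null sets.*

First let all means be zero. Let $P$ be the perimeter of the Voronoi partition of a centered regular simplex in $\mathbb R^{p+1}$. Using this partition as a classifier gives
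$$W'_{p+1}(\varepsilon)\ge(1-2\varepsilon P)/q-o(\varepsilon).$$
Suppose that $W'_p=W'_{p+1}$ along a sequence $\varepsilon\to0$. Choose classifiers on $\mathbb R^p$ that satisfy the same lower bound, and set
$$u_j(x)=\big(1-\operatorname{dist}(x,A_j)/\varepsilon\big)_+\qquad(j\le q).$$
The sets $\{u_j>0\}$ are disjoint. The sets $\{0<u_j<1\}$ miss every robust region, so their total measure is at most $2\varepsilon P+o(\varepsilon)$. Hence
$$\sum_j\int\|\nabla u_j\|_2\,d\gamma\le2P+o(1).$$
By compactness and lower semicontinuity for functions of bounded variation, a subsequence converges to the indicators of a partition of $\mathbb R^p$. Its cells have measure $1/q$, and its perimeter is at most $P$.

The product of this partition with $\mathbb R$ is then a minimizer in $\mathbb R^{p+1}$. But the Voronoi cells of $p+2$ equidistant points in $\mathbb R^{p+1}$ are convex sets containing no line. This contradicts the quoted theorem.

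Thus $W'_p<W'_{p+1}$ for all small $\varepsilon$ when the means are zero. Moving a mean from $0$ to $\mu_j$ changes every probability by at most $\|\mu_j\|_2$. The strict inequality therefore persists for small means, which proves (iii). ∎

### 4.4 Extensions of Theorem 4.1

**Arbitrary data and criteria.** Let $P_1,\dots,P_K$ be any distributions of a signal $s\in\mathbb R^d$ and a label $y$, and let $\varepsilon_1,\dots,\varepsilon_K\ge0$. Append independent features $z\sim\mathcal N(0,I_m)$. The $j$th *criterion* of $\hat y(s,z)$ is its robust accuracy under $P_j$, against $\ell_2$ perturbations of $(s,z)$ of size $\varepsilon_j$.

**Theorem 4.3 ($K$ criteria need $K-1$ noise features).** *For every $m$, every classifier and every $\eta>0$, some classifier using at most $K-1$ noise features is worse by at most $\eta$ on each criterion. The number $K-1$ cannot be lowered in general.*

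*Proof.* Assume $m\ge K-1$. Let $f_j(z)$ be the $P_j$-probability that $\hat y$ equals $y$ throughout the $\varepsilon_j$-ball around $(s,z)$. Apply Lemma 4.2 with all means zero, and use the classifier $\hat y(s,F(z'))$. The map $(s,z')\mapsto(s,F(z'))$ is a contraction, so the argument following the lemma applies. Sharpness is Theorem 4.1(ii) with $r=0$ and $k=K$. ∎

**Restricted model classes.** The compressed classifier is the original one preceded by an affine map. Both upper bounds therefore also hold within linear classifiers, and within fully connected networks with given hidden layers.

**Unequal variances.** Theorem 4.1(i) can fail if the noise has standard deviation $\sigma>1$. For means $\pm\mu$, the best worst-class accuracy from the signal alone is $\Phi(\|\mu\|_2-\varepsilon)$, by Gaussian isoperimetry and the Neyman–Pearson lemma. The sign of one noise feature achieves $\Phi(-\varepsilon/\sigma)$, which is larger for large $\varepsilon$.

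**Other norms.** For $K=2$, the map $F$ has the form $z'\mapsto t+z'u$ with $\|u\|_\infty\le\|u\|_2\le1$. So one noise feature also suffices against an $\ell_\infty$ adversary. Against an $\ell_1$ adversary, no finite number suffices. For two identical classes and $m$ noise features, the optimal worst-class accuracy is $\Phi(-\varepsilon/\sqrt m)$. The sign of the sum attains this value. Gaussian isoperimetry gives the converse, since the attack set contains the $\ell_2$ ball of radius $\varepsilon/\sqrt m$.

## 5 Noise features for three classes

We now consider the three-class model of [5]. The labels are $-,0,+$. The signal $s\in\mathbb R$ has unit variance and class means $\lambda_-<\lambda_0=0<\lambda_+$. The other $p-1$ coordinates are noise.

### 5.1 Per-class and worst-class accuracy

**Theorem 5.1 (One noise feature helps at every radius).**

*(i) For all $\lambda_-<0<\lambda_+$ and all $\varepsilon>0$, we have $\mathcal A_1(\varepsilon)\subsetneq\mathcal A_2(\varepsilon)=\mathcal A_3(\varepsilon)=\cdots$.*

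*(ii) Let $\lambda_\pm=\pm\lambda$ with $\lambda>0$ sufficiently small. For all $\varepsilon\le\lambda/2$ sufficiently close to $\lambda/2$, we have $W_2(\varepsilon)>\max\{W_1(\varepsilon),1/3\}$.*

**A complete answer for three distinct means.** If the means are not collinear, no noise feature enlarges the achievable region at any radius, by Theorem 4.1. If they are collinear, exactly one does at every positive radius.

**Minimax classifiers must use noise.** Part (ii) includes radii in the range $\varepsilon<\lambda/2$ studied in [5], and its accuracy is better than chance. There, every function of the sufficient statistic $s$ is suboptimal for the worst class.

### 5.2 Proof of Theorem 5.1

#### 5.2.1 Every radius

The equalities in (i) follow from Theorem 4.1. For the strict inclusion, take $T$ large. Predict $-$ when $s<T-\varepsilon$. Otherwise, predict $+$ if $z>0$ and $0$ if $z\le0$. This classifier has
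$$1-a_-=\bar\Phi(T-\lambda_--2\varepsilon),\qquad a_0=\Phi(-\varepsilon)\bar\Phi(T),\qquad a_+=\Phi(-\varepsilon)\bar\Phi(T-\lambda_+).$$
Suppose its accuracy vector lies in $\mathcal A_1$. Then some classifier on the line has at most twice this error on class $-$, and at least half these accuracies on classes $0$ and $+$.

Put $\delta=\min\{\varepsilon,|\lambda_-|\}$, and recall that $\bar\Phi(t+\delta)/\bar\Phi(t)\to0$ as $t\to\infty$. For large $T$, both robust regions $A_0$ and $A_+$ of the classifier on the line must meet $[-T-\delta,T+\delta]$. By separation, one of them contains a point $u\in[-T-\delta,\,T+\delta-2\varepsilon]$. This point satisfies $|u-\lambda_-|\le T-\lambda_--\delta$.

The region $A_-$ misses $[u-2\varepsilon,u+2\varepsilon]$. The error on class $-$ is therefore at least
$$\bar\Phi(T-\lambda_--\delta-2\varepsilon)-\bar\Phi(T-\lambda_--\delta+2\varepsilon).$$
For large $T$, this exceeds $2\bar\Phi(T-\lambda_--2\varepsilon)$, a contradiction.

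#### 5.2.2 The worst class on the line

Let $\lambda_\pm=\pm\lambda$ and $\varepsilon=\lambda/2$. We show that $W_1\le1/3$. Suppose $a_0>1/3$. Since $2\bar\Phi(1)<1/3$, there is a point $s_0\in A_0\cap[-1,1]$. Define
$$N(s)=1_{A_-}(s-\lambda)+1_{A_0}(s)+1_{A_+}(s+\lambda),$$
so that $a_-+a_0+a_+=\int N\phi$. It suffices to show that $\sum_{s\in\Pi}(N(s)-1)\phi(s)\le0$ for every translate $\Pi$ of $\lambda\mathbb Z$.

Points in different robust regions are more than $\lambda$ apart. Hence $N\le2$, and $N(s)=2$ requires $s-\lambda\in A_-$ and $s+\lambda\in A_+$.

Take such a point $s\in\Pi$ with $s<s_0$. Let $b$ be the smaller of $s_0$ and the first point of $\Pi\cap(A_0\cup A_-)$ to the right of $s$, if there is one. Let $w$ be the last point of $\Pi\cap A_+$ before $b$. By separation, $s<w$ and $w+\lambda<b$.

Neither $w+\lambda$ nor $w+2\lambda$ lies in $A_+$, because each is either before $b$ or within $\lambda$ of $b$. None of $w-\lambda$, $w$, $w+\lambda$ lies in $A_0\cup A_-$. Consequently,
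$$N(w)=N(w+\lambda)=0.$$
Both points lie between $s$ and $s_0$, where $\phi\ge\min\{\phi(s),\phi(1)\}\ge\phi(s)/2$. Together they cancel the contribution of $s$.

The next point of $\Pi$ with $N=2$ lies beyond $b$, so these pairs are disjoint. The mirror argument handles points to the right of $s_0$. Thus $a_-+a_0+a_+\le1$, and $W_1(\lambda/2)\le1/3$.

#### 5.2.3 The worst class in the plane

For $(h,\alpha)$ near $(0,\pi/3)$, predict $0$ on the wedge $\{z\ge-h+|s|\cot\alpha\}$, and predict the sign of $s$ elsewhere. The three decision regions are convex. The vertical boundary ray and each slanted boundary ray have Gaussian lengths
$$L_1=\phi(0)\Phi(-h),\qquad L_2=\phi(h\sin\alpha)\Phi(h\cos\alpha).$$
Each robust region is obtained by moving the sides of a decision region inward by $\varepsilon=\lambda/2$. Expanding in these displacements and in the means gives, locally uniformly in $(h,\alpha)$,
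$$a_-+a_0+a_+=1+2(\lambda-\varepsilon)L_1+2(\lambda\cos\alpha-2\varepsilon)L_2+o(\lambda)=1+\lambda\Psi+o(\lambda),$$
where $\Psi=L_1-2(1-\cos\alpha)L_2$.

At $(0,\pi/3)$ we have $\Psi=0$, and the wedge has measure $1/3$. The derivatives of its measure in $h$ and $\alpha$ are $\sqrt3\phi(0)/2$ and $1/\pi$. Along the curve on which this measure remains $1/3$, we thus have $\alpha'(0)=-\sqrt3\pi\phi(0)/2$ and
$$\frac{d\Psi}{dh}\Big|_{h=0}=\phi(0)^2\Big(\frac{3\pi}4-\frac32\Big)>0.$$
Fix a nearby point of the curve with $\Psi>0$. By symmetry, $a_-=a_+$. By the implicit function theorem, changing $h$ by $O(\lambda)$ makes all three accuracies equal. Hence $W_2(\lambda/2)>1/3$ for small $\lambda$.

Finally, let $\varepsilon\uparrow\lambda/2$. We have $W_2(\varepsilon)\ge W_2(\lambda/2)$. Dilating a classifier on the line by $\lambda/(2\varepsilon)$ turns its $\varepsilon$-robust regions into $(\lambda/2)$-robust regions, and changes their probabilities by a uniform $o(1)$. So $W_1(\varepsilon)\le1/3+o(1)$, which proves (ii). ∎

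### 5.3 The frontier between standard and robust risk

By Theorem 4.3 with $K=2$, the frontier between $R_{\rm std}$ and $R_{\rm rob}$ is the same for all $p\ge2$. We now compare it with the frontier for $p=1$, close to the class proportions at which the middle class disappears.

Let $\pi_y$ be the class proportions, and put $f_y(s)=\pi_y\phi(s-\lambda_y)$. Fix $\lambda_\pm$, the ratio $\pi_+/\pi_-$, and $\theta\in(0,1)$. Let $s_*$ be the point where $f_-=f_+$, and let $\rho$ be their common value there. Choose $\pi_0=\pi_0(\varepsilon)$ so that
$$f_0(s_*)=\rho e^h,\qquad h=\Big(\frac{4\theta\varepsilon}{1/\lambda_++1/|\lambda_-|}\Big)^{1/2}.$$
As $\varepsilon\to0$, the value $\rho$ tends to a positive limit. With $R_{\rm Bay}$ the Bayes risk, define the normalized risks
$$E(\hat y)=\frac{\big(R_{\rm std}(\hat y)-R_{\rm Bay},\ R_{\rm rob}(\hat y,\varepsilon)-R_{\rm Bay}\big)}{2\rho\varepsilon}.$$

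**Theorem 5.2 (Noise straightens the frontier).** *Let $B=(0,2)$ and $D=(\theta,1+\theta)$. As $\varepsilon\to0$, the following hold with errors uniform over classifiers.*

*(i) If $p=1$, every classifier has $E\ge B-o(1)$ or $E\ge D-o(1)$. Both points are attained up to $o(1)$.*

*(ii) If $p\ge2$, every point of the segment $[B,D]$ is attained up to $o(1)$. Every classifier has $E\ge Q-o(1)$ for some $Q\in[B,D]$.*

**No compromise on the line.** The point $B$ corresponds to the Bayes classifier, and $D$ to the classifier that drops the middle class. To leading order, a classifier of the signal alone can do no better than choose between them. For $\theta=1/2$, it misses the optimal standard risk or the optimal robust risk by at least $(1-o(1))\rho\varepsilon$. With one noise feature, both gaps can be half that size.

### 5.4 Proof of Theorem 5.2

Let $m=\max_yf_y$ and $m_2=\max\{f_-,f_+\}$. Since $\ln(f_0/f_\pm)=h-\lambda_\pm(s-s_*)$, the Bayes classifier predicts $0$ on the interval
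$$I=(s_*-h/|\lambda_-|,\ s_*+h/\lambda_+).$$
Its advantage in standard risk over the two-class threshold at $s_*$ is
$$G=\int_I(m-m_2)=(1+o(1))\frac{\rho h^2}2\Big(\frac1{\lambda_+}+\frac1{|\lambda_-|}\Big)=(1+o(1))\,2\theta\rho\varepsilon.$$
For either classifier, each threshold adds $(1+o(1))2\rho\varepsilon$ to $R_{\rm rob}-R_{\rm std}$. They therefore attain $B$ and $D$ up to $o(1)$.

#### 5.4.1 One dimension

Take any classifier, and let $U$ be the complement of the union of its robust regions. Then
$$R_{\rm rob}-R_{\rm Bay}=\int\Big(m-\sum_yf_y1_{A_y}\Big).\tag{9}$$
The integrand is nonnegative and equals $m$ on $U$. We may assume that (9) is at most $4\rho\varepsilon$, since otherwise $E\ge B$.

Let $\delta=\varepsilon^{1/4}$ and $I'=[s_*-2\delta,s_*+2\delta]$. On $I'$, every $f_y$ is $(1+o(1))\rho$. Hence $U\cap I'$ has length $O(\varepsilon)$.

On $[s_*+\delta,s_*+2\delta]$, the function $f_+$ exceeds the other two by at least $c\delta$, for a constant $c>0$. The region $A_+$ must meet this interval, or (9) would be at least $c\delta^2\gg\varepsilon$. Likewise, $A_-$ meets $[s_*-2\delta,s_*-\delta]$.

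Between two robust points with different labels there is a point at which $\hat y$ is not locally constant. The open interval of radius $\varepsilon$ around it lies in $U$, and hence lies between the two robust points. We now distinguish two cases.

*The region $A_0$ meets $I$.* Then $U\cap I'$ contains two disjoint intervals of length $2\varepsilon$. By (9), $E\ge B-o(1)$.

*The region $A_0$ misses $I$.* The integrand in (9) is then at least $(m-m_2)+m_21_U$. The set $U\cap I'$ contains an interval of length $2\varepsilon$, so (9) is at least $G+(1-o(1))2\rho\varepsilon$. Moreover, no point of $I\setminus U$ is labeled $0$, and $m-m_2=O(h)$ on $I$. Thus
$$R_{\rm std}-R_{\rm Bay}\ge\int_{I\setminus U}(m-m_2)\ge G-O(\varepsilon h).$$
This gives $E\ge D-o(1)$ and proves (i).

#### 5.4.2 Higher dimensions

The lower bound in (ii) follows by applying (i) to each slice $\hat y_z$ and using (2).

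To attain $tB+(1-t)D$, use the Bayes classifier when $z_1<\Phi^{-1}(t)$, and the two-class threshold otherwise. The standard risk is exactly the corresponding average. Robust correctness differs from that of the selected one-dimensional rule only if
$$|z_1-\Phi^{-1}(t)|\le\varepsilon\quad\text{and}\quad\operatorname{dist}(s,I)\le\varepsilon.$$
This event has probability $O(\varepsilon^{3/2})=o(\varepsilon)$. ∎

## 6 The size of the gain

The standard majority-vote argument limits what noise can do when all errors are small.

**Proposition 6.1 (Noise at most halves the errors).** *Let $z$ be independent of $(s,y)$. For every classifier $\hat y(s,z)$, some classifier of $s$ alone has at most twice its robust error on every class.*

*Proof.* At $s$, predict the label $j$ with $\Pr_z\{\hat y(s,z)=j\}>1/2$ if there is one, and a fixed label otherwise. This rule robustly predicts $j$ at $s$ whenever $\Pr_z\{(s,z)\notin A_j\}<1/2$. Markov's inequality finishes the proof. ∎

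There is no corresponding bound on the ratio of accuracies.

**Example 6.2 (From vanishing to constant accuracy).** Take means $1,2,\dots,k$ on a line, and let $\varepsilon=0.6$. Suppose that $p=1$ and every robust region contains a point within $t$ of its mean. Separation gives $1.2(k-1)<k-1+2t$. Hence
$$W_1\le2\bar\Phi\big((k-1)/10\big)=e^{-\Omega(k^2)}.$$
With one noise feature $z$, predict the nearest even mean if $z>0$, and the nearest odd mean otherwise. For every $k\ge2$, this gives
$$W_2\ge\Phi(-0.6)\big(2\Phi(0.4)-1\big)>0.08.$$

## 7 Conclusion

A sufficient statistic need not suffice for robust classification once two or more error rates matter. For $k$ spherical Gaussian classes, the per-class accuracies need at most $k-1$ dimensions, and every configuration of means needs all of them at some radius. For arbitrary data, one Gaussian noise feature gives all the improvement that such features can bring to the tradeoff between standard and robust risk.

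Two questions remain open. For $k\ge4$ and affinely dependent means, we have not determined the number of useful noise features at every individual radius. For $\ell_\infty$ adversaries and three or more criteria, we do not know whether any finite number suffices.
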